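# A Short Proof That Misguided Learning Converges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heidhues, Kőszegi and Strack (2018) show that an overconfident agent who learns about a fundamental from the results of his own actions almost surely converges to the unique stable belief. We give a short, self-contained proof. It rests on one inequality: with log-concave noise, the expected likelihood ratio of a wrong hypothesis against a less wrong one, on the same side of the truth, is below one. The inequality can be averaged over an entire tail of the posterior, so the odds of that tail shrink geometrically in expectation. The proof needs no law of large numbers, martingale convergence theorem, uniform approximation, or compact state space.

## 1 Introduction

A growing literature in economics studies decisionmakers who interpret their experience through a wrong model. Its predictions usually concern limiting beliefs, so they depend on beliefs having a limit. This cannot be taken for granted: beliefs determine actions, actions determine how the data are misread, and the feedback can produce cycles (Nyarko, 1991). Heidhues, Kőszegi and Strack (2018, henceforth HKS) establish convergence for an overconfident agent with a continuum of actions and a possibly unbounded continuum of states. Their argument passes through eleven lemmas and two propositions, and draws on a martingale law of large numbers and on stochastic equicontinuity.

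In this paper, we prove their main result, Theorem 1, from two short lemmas and one proposition. (We follow the numbering of their April 21, 2017 version.) The only probabilistic tools are Bayes' rule, Jensen's inequality, and Tonelli's theorem.

We describe the environment in Section 2. In Section 3, we show that however the agent acts, he rejects any tail of fundamentals that eventually stays a fixed distance from the fundamentals that would explain his average output. In Section 4, we combine this with the monotonicity idea of HKS to obtain convergence (Theorem 1). A brief supplement also yields their result for forward-looking agents (Theorem 2). Section 5 discusses the assumptions, Section 6 compares the proof with earlier ones, and Section 7 concludes. The complete proof of Theorem 1 is in Appendices A.1 and A.2.

## 2 Learning Environment

### 2.1 Setup

The model is that of HKS, without the regularity conditions that we do not use. A fundamental $\Phi$ is drawn from a prior $\Pi_0$ with positive density $\pi_0$ on $\Theta=(\underline\phi,\overline\phi)$. At dates $t=1,2,\dots$, the agent picks $e_t\in(\underline e,\overline e)$ and sees output
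$$q_t=Q(e_t,A,\Phi)+\epsilon_t .$$
Both intervals may be unbounded. The shocks are i.i.d. and independent of $\Phi$, with a density $f>0$ whose logarithm is strictly concave. The function $Q(e,a,\phi)$ is twice continuously differentiable, and
$$Q_{ee}<0,\qquad Q_e(\underline e,a,\phi)>0>Q_e(\overline e,a,\phi),\qquad Q_a,\ Q_\phi,\ Q_{e\phi}>0 .$$

The agent's ability is $A$, but he is sure that it is $\tilde a=A+\Delta$, where $\Delta>0$. Under this misconception he applies Bayes' rule, and holds the posterior $\Pi_t$ after date $t$. As in HKS, he can always account for his average output: whatever the realization of $\Phi$, for each action $e$ there is a $b(e)\in\Theta$, necessarily unique, such that
$$Q(e,\tilde a,b(e))=Q(e,A,\Phi). \tag{1}$$
We call $b(e)$ the *apparent fundamental*. From now on we fix the realization of $\Phi$. Expectations refer to the true distribution of output, and $\mathbb E_t$ conditions on the history through date $t$.

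**Assumption 1.** $Q_{ea}\le 0$.

**Assumption 2.** For some positive constants, $|Q_e|\le\kappa_e$, $Q_a\le\overline\kappa_a$, and $\underline\kappa_\phi\le Q_\phi\le\overline\kappa_\phi$.

A *myopic* agent maximizes current expected output. His action $e_{t+1}$ is therefore the zero of the strictly decreasing function
$$M_t(e)=\int Q_e(e,\tilde a,\phi)\,\Pi_t(d\phi).$$

### 2.2 Preliminaries

Write $e^*(\phi)$ for the maximizer of $Q(\cdot,\tilde a,\phi)$. A *stable belief* is a point mass on a root of the surprise function
$$\Gamma(\phi)=Q(e^*(\phi),A,\Phi)-Q(e^*(\phi),\tilde a,\phi).$$
Like HKS, we assume that $\Gamma$ has exactly one root, $\phi_\infty$. By (1), the roots of $\Gamma$ are the fixed points of
$$T(\phi)=b(e^*(\phi)),$$
the apparent fundamental of an agent who acts on the belief $\phi$.

**Lemma 1.** *Under Assumptions 1 and 2, $b$ is increasing and takes values in $[\alpha,\Phi]$ for some $\alpha\in\Theta$. The map $T$ is continuous, and $T(\phi)-\phi$ has the sign of $\phi_\infty-\phi$.*

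## 3 Main Mechanism

**Example: Normal Noise.** Let output be normal with mean $m_0$ and variance $\sigma^2$. Consider two wrong hypotheses about the mean, $m_1=m_0-u$ and $m_2=m_1-v$, where $u,v>0$. Completing the square shows that the expected likelihood ratio of $m_2$ against $m_1$ is $\exp(-uv/\sigma^2)$. This is less than one, and it falls as either gap widens. A single bound thus covers all sufficiently separated hypotheses, however remote they are.

**General $f$.** Log-concavity delivers the same conclusion.

**Lemma 2.** *For each $d>0$ there is an $r\in(0,1)$ such that*
$$\int_{\mathbb R}\frac{f(q-m_2)}{f(q-m_1)}\,f(q-m_0)\,dq\le r$$
*whenever $m_1$ lies between $m_0$ and $m_2$, at distance at least $d$ from each.*

To use the lemma, we compare a tail of the posterior with a short interval that lies between the tail and the apparent fundamental. Averaging over the two sets shows that the odds of the tail against the interval contract by the factor $r$ in expectation. The apparent fundamental may move in any way, provided it stays on its side of the interval. Hence the endogeneity of actions causes no difficulty.

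Define the random variables
$$\underline b=\liminf_{t\to\infty}b(e_t),\qquad \overline b=\limsup_{t\to\infty}b(e_t).$$

**Proposition 1.** *Let Assumption 2 hold, and let each action be any measurable function of the preceding history. With probability one, $\Pi_t(\phi\le x)\to0$ for all $x<\underline b$, and $\Pi_t(\phi\ge x)\to0$ for all $x>\overline b$.*

## 4 Convergence

### 4.1 Myopic Actions

**Theorem 1 (HKS).** *Under Assumptions 1 and 2, with probability one the posterior $\Pi_t$ of a myopic agent converges weakly to the point mass on $\phi_\infty$.*

The argument has three steps.

*Step 1.* By Proposition 1, the posterior concentrates near $[\underline b,\overline b]$.

*Step 2.* In the long run, the agent therefore acts no lower than he would if he were sure of $\underline b$, and no higher than he would if he were sure of $\overline b$. Since $b$ is increasing, $\underline b\ge T(\underline b)$ and $\overline b\le T(\overline b)$.

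*Step 3.* By Lemma 1, these inequalities say that $\underline b\ge\phi_\infty\ge\overline b$. The interval in Step 1 is a single point.

### 4.2 Dynamically Optimal Actions

Now let the agent choose, at each date, a plan that maximizes expected output discounted by $\delta\in(0,1)$. Proposition 1 applies to any policy, so only Step 2 needs a supplement. We use the following part of Assumption 3 of HKS.

**Assumption 3.** $Q$ is affine in $\phi$, $(\log f)''\le-k$ for some $k>0$, and $(\log\pi_0)''\le\overline\kappa_\pi<\infty$.

**Theorem 2 (HKS).** *Under Assumptions 1, 2 and 3, the conclusion of Theorem 1 also holds for an agent who optimizes dynamically.*

## 5 Extensions and Modifications

**Fewer regularity conditions.** For Theorem 1, HKS also require bounds on $(\log f)''$, on $Q_{\phi\phi}$, and on the prior density. Our proof uses none of these, and it never differentiates $f$.

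**A single realization of the fundamental.** Since $\Phi$ is random, (1) is a requirement on each of its realizations. One could instead impose it at only one value of $\Phi$. Appendix A.3 shows that the same proof then works, except when $\underline\phi$ is finite and $\Gamma(\phi)\to0$ as $\phi\downarrow\underline\phi$. In that case the endpoint is in effect a second stable belief, and we show by example that the conclusion can fail. The proof of HKS does not cover that case either. It takes the direction in which $\Gamma$ crosses zero from their Lemma 5, which evaluates $\Gamma$ at $\Phi-\overline\kappa_a\Delta/\underline\kappa_\phi$, and the exception cannot arise when this point lies in $\Theta$.

## 6 Related Literature

Our proof draws on two lines of work, one on monotone elimination arguments and one on the concentration of misspecified posteriors.

### 6.1 Monotone Elimination

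Steps 2 and 3 are not new. HKS introduced the idea that bounds on long-run beliefs restrict actions, which in turn tighten the bounds. It parallels the analysis of adaptive play in Milgrom and Roberts (1990). Frick, Iijima and Ishii (2023) develop it into a general method of iterated elimination, and apply it to overconfidence. Esponda and Pouzo (2025) show that the set of limit actions along a path must justify itself, and our pathwise use of $\underline b$ and $\overline b$ is in that spirit. Stable beliefs correspond to the Berk–Nash equilibria of Esponda and Pouzo (2016).

### 6.2 Concentration of Misspecified Posteriors

The technical burden of existing proofs lies in their counterpart of Proposition 1, and that is the step we simplify.

One approach follows Berk (1966) and approximates the log-likelihood, or its derivative, uniformly in the parameter. HKS do so by a martingale law of large numbers and the equicontinuity results of Andrews (1992), and they bound long-run beliefs through a separate comparison with a correctly specified agent. Esponda, Pouzo and Yamamoto (2021) and Esponda and Pouzo (2025) use uniform laws of large numbers on compact parameter spaces, in the former case with finitely many actions. Heidhues, Kőszegi and Strack (2021) use stochastic approximation, for which the posterior must have a one-dimensional summary statistic.

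A second approach, closer to ours, bounds moments of likelihood ratios. In statistics, see Kleijn and van der Vaart (2006) and Ramamoorthi, Sriram and Martin (2015). The closest predecessor is Frick, Iijima and Ishii (2023), who observe that a suitably small power of a posterior ratio is locally a supermartingale. Fudenberg, Lanzani and Strack (2021) use a related device. These results reach far beyond log-concave noise. To obtain global convergence with a continuum of states, however, that method must choose exponents, pass from pairs of states to neighborhoods by continuity, and cover a compact state space with those neighborhoods.

We take from this work the idea of tracking posterior odds. What we add is that in the HKS environment the first power already contracts, with one constant for an entire unbounded tail, so none of those operations is needed. The facts behind Lemma 2 are classical properties of monotone likelihood ratios (Karlin and Rubin, 1956), which HKS use for a different purpose. Bounding a posterior's denominator by Jensen's inequality is also a standard device.

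## 7 Conclusion

To show that an overconfident agent rejects a range of fundamentals, it is enough to find a less wrong range that beats it in expectation, one period at a time. The bound does not depend on how actions are chosen or on why the agent's model is wrong. It may therefore be useful in other one-dimensional learning problems with log-concave noise.

## A Proofs

### A.1 Auxiliary Results

**Proof of Lemma 1.** Since $\tilde a>A$, Equation (1) gives $b(e)<\Phi$ and
$$\underline\kappa_\phi\,(\Phi-b(e))\le Q(e,\tilde a,\Phi)-Q(e,A,\Phi)\le\overline\kappa_a\Delta. \tag{2}$$
This provides $\alpha$ when $\underline\phi=-\infty$. When $\underline\phi$ is finite, take a realization $\Phi_1<\Phi$, with apparent fundamental $b_1(e)>\underline\phi$. Then $\alpha$ is provided by
$$\overline\kappa_\phi\,(b(e)-\underline\phi)\ge Q(e,\tilde a,b(e))-Q(e,\tilde a,b_1(e))=Q(e,A,\Phi)-Q(e,A,\Phi_1)\ge\underline\kappa_\phi(\Phi-\Phi_1).$$

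By the implicit function theorem, $b$ and $e^*$ are differentiable, so $T$ is continuous. As $Q_{ea}\le0<Q_{e\phi}$,
$$b'(e)=\frac{Q_e(e,A,\Phi)-Q_e(e,\tilde a,b(e))}{Q_\phi(e,\tilde a,b(e))}>0 .$$
Finally, $T(\phi)-\phi$ is positive for $\phi<\alpha$, negative for $\phi>\Phi$, and zero only at $\phi_\infty$. By continuity, it has the stated sign. $\square$

**Proof of Lemma 2.** The integral is symmetric in $m_0$ and $m_2$, so we may suppose that $u=m_0-m_1\ge d$ and $v=m_1-m_2\ge d$. The substitutions $q=m_0+\epsilon$ and $q=m_2+\epsilon$ give two expressions for it:
$$\rho(u,v):=\int\frac{f(\epsilon+u+v)}{f(\epsilon+u)}f(\epsilon)\,d\epsilon=\int\frac{f(\epsilon-v-u)}{f(\epsilon-v)}f(\epsilon)\,d\epsilon .$$
For $c>0$, strict concavity of $\log f$ makes $f(s+c)/f(s)$ strictly decreasing in $s$, and $f(s-c)/f(s)$ strictly increasing in $s$. So the first integrand is strictly decreasing in $u$, and the second is strictly decreasing in $v$. Hence
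$$\rho(u,v)\le\rho(d,d)<\rho(0,d)=\int f(\epsilon+d)\,d\epsilon=1 .$$
Take $r=\rho(d,d)$. $\square$

### A.2 Main Results

**Proof of Proposition 1.** Fix rationals $x$ and $\eta>0$ with $[x,x+3\eta]\subset\Theta$. Let
$$I=(\underline\phi,x],\qquad J=[x+\eta,x+2\eta],\qquad R_t=\frac{\Pi_t(I)}{\Pi_t(J)} .$$
Since $f$ and $\pi_0$ are positive, $0<R_t<\infty$. Write $p_t(\phi)=f(q_t-Q(e_t,\tilde a,\phi))$. By Bayes' rule, and Jensen's inequality for $z\mapsto1/z$,
$$\frac{R_t}{R_{t-1}}=\frac{\int p_t(\phi)\,\Pi_{t-1}(d\phi\mid I)}{\int p_t(\phi')\,\Pi_{t-1}(d\phi'\mid J)}\le\iint\frac{p_t(\phi)}{p_t(\phi')}\,\Pi_{t-1}(d\phi\mid I)\,\Pi_{t-1}(d\phi'\mid J).$$

Call date $t$ *good* if $b(e_t)\ge x+3\eta$. Whether it is good is known at date $t-1$. By (1), the true conditional density of $q_t$ is $f(\cdot-m_0)$, where $m_0=Q(e_t,\tilde a,b(e_t))$. At a good date, for all $\phi\in I$ and $\phi'\in J$,
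$$Q(e_t,\tilde a,\phi)<Q(e_t,\tilde a,\phi')<m_0,$$
and both gaps are at least $d=\underline\kappa_\phi\eta$. Lemma 2 and Tonelli's theorem therefore give
$$\mathbb E_{t-1}[R_t/R_{t-1}]\le r<1\qquad\text{at good dates.} \tag{3}$$

Let $X_t=R_t/R_{t-1}$ at good dates and $X_t=r$ at all others, and put $W_t=X_1\cdots X_t$. Iterated expectations give $\mathbb E[W_t]\le r^t$. Thus $\sum_tW_t$ has finite expectation, and $W_t\to0$ almost surely. If $\underline b>x+3\eta$, all but finitely many dates are good, so $R_t/W_t$ is eventually constant. Almost surely on this event, then, $\Pi_t(I)\le R_t\to0$.

There are only countably many pairs $(x,\eta)$, and $\Pi_t(\phi\le x)$ is monotone in $x$, so the first claim follows. Lemma 2 allows either ordering of the means. The second claim therefore follows in the same way, with $I=[x,\overline\phi)$, $J=[x-2\eta,x-\eta]$, and good dates defined by $b(e_t)\le x-3\eta$. $\square$

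**Proof of Theorem 1.** Fix a path on which the conclusion of Proposition 1 holds. By Lemma 1, $\underline b$ and $\overline b$ lie in $\Theta$.

Take $y<x<\underline b$ in $\Theta$, and let $c=Q_e(e^*(y),\tilde a,x)$. Since $Q_{e\phi}>0$ and $Q_e(e^*(y),\tilde a,y)=0$, we have $c>0$ and
$$M_t(e^*(y))\ge c\,\Pi_t(\phi>x)-\kappa_e\,\Pi_t(\phi\le x)\longrightarrow c . \tag{4}$$
So $e_{t+1}>e^*(y)$ for all large $t$. As $b$ is increasing, $\underline b\ge T(y)$. Letting $y\uparrow\underline b$ gives $\underline b\ge T(\underline b)$, and hence $\underline b\ge\phi_\infty$ by Lemma 1.

Symmetrically, for $\overline b<x<y$ in $\Theta$ the same expression $c$ is negative, and
$$M_t(e^*(y))\le c\,\Pi_t(\phi<x)+\kappa_e\,\Pi_t(\phi\ge x)\longrightarrow c . \tag{5}$$
So $e_{t+1}<e^*(y)$ for all large $t$, which gives $\overline b\le T(\overline b)$ and $\overline b\le\phi_\infty$.

Thus $\underline b=\overline b=\phi_\infty$. By Proposition 1, the posterior probability of every neighborhood of $\phi_\infty$ tends to one. $\square$

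### A.3 Further Results

Nothing in this subsection is used for Theorem 1.

**Proof of Theorem 2.** We use the variance inequality of Brascamp and Lieb (1976): a probability density on an interval whose logarithm has second derivative at most $-\lambda<0$ has variance at most $1/\lambda$. Under Assumption 3, the log posterior density has second derivative at most $\overline\kappa_\pi-tk\underline\kappa_\phi^2$. For large $t$, the posterior therefore has a mean $\mu_t$ and a standard deviation $s_t$, and $s_t\to0$.

Let $D(e,\phi)=\max_{e'}Q(e',\tilde a,\phi)-Q(e,\tilde a,\phi)\ge0$ be the perceived loss from action $e$. It is $2\overline\kappa_\phi$-Lipschitz in $\phi$, and $D(e^*(\mu_t),\mu_t)=0$. Playing $e^*(\mu_t)$ forever thus has subjective discounted loss at most $2\overline\kappa_\phi s_t/(1-\delta)$. The optimal plan loses no more, and losses are nonnegative at every date. Hence
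$$D_t:=\int D(e_{t+1},\phi)\,\Pi_t(d\phi)\le\frac{2\overline\kappa_\phi s_t}{1-\delta}\longrightarrow0 .$$

Fix a path as in the proof of Theorem 1, and take $y<y'<\underline b$ in $\Theta$. Inequality (4) did not use myopia, so there is a $\gamma>0$ with $M_t(e^*(y'))\ge\gamma$ for all large $t$. Recall that $M_t$ is decreasing, and note that $e^*$ has derivative $-Q_{e\phi}/Q_{ee}>0$. If $e_{t+1}\le e^*(y)$ at such a date, then
$$D_t\ge\int_{e_{t+1}}^{e^*(y')}M_t(e)\,de\ge\gamma\,\big(e^*(y')-e^*(y)\big)>0 .$$
This can happen only finitely often, so $e_{t+1}>e^*(y)$ eventually. Likewise, (5) gives $e_{t+1}<e^*(y)$ eventually for each $y>\overline b$. These were the only two uses of myopia in the proof of Theorem 1. $\square$

**Proof of the claims in Section 5.** Suppose that (1) is imposed at only one value of $\Phi$. Other realizations were used solely to find $\alpha$. A myopic action satisfies $M_t(e_{t+1})=0$, so the continuous function $Q_e(e_{t+1},\tilde a,\cdot)$ has a zero, and $b(e_{t+1})$ is a value of $T$. The proof of Theorem 1 therefore works with $\alpha=\inf T$ whenever $\inf T>\underline\phi$. By (2), this holds if $\Phi-\overline\kappa_a\Delta/\underline\kappa_\phi\in\Theta$.

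Otherwise $\underline\phi$ is finite and, since $T$ is increasing, $T(\phi)\to\underline\phi$ as $\phi\downarrow\underline\phi$. Then $|\Gamma(\phi)|\le\overline\kappa_\phi|T(\phi)-\phi|\to0$.

To see that the conclusion can fail in this case, let $\Theta=(0,2)$, $e\in(0,3)$, $\Phi=\Delta=1$, and
$$Q(e,a,\phi)=a+(1+e)\phi-C(e),\qquad C'(e)=\frac{e}{1+e}+\frac{e(1-e)^2}{2}.$$
Here $C''(e)=(1+e)^{-2}+(1-e)(1-3e)/2>0$, because the second term is negative only on $(1/3,1)$, where it is at least $-1/6$. All the conditions on derivatives of $Q$ hold. We have $b(e)=e/(1+e)\in\Theta$, and $b(e)=C'(e)$ only at $e=1$. So the only root of $\Gamma$ in $\Theta$ is $1/2$.

Let $R_t$ be the upper-tail odds in the proof of Proposition 1, with $x=0.37$ and $\eta=0.01$. If $R_{t-1}\le0.01$, the posterior mean is at most $0.39<C'(1/2)$. Then $e_t<1/2$ and $b(e_t)<1/3$, so date $t$ is good. By the upper-tail version of (3), the process $R_t$, stopped when it first exceeds $0.01$, is a nonnegative supermartingale. For a prior with $R_0\le0.005$, the maximal inequality shows that with probability at least one half it never exceeds $0.01$. On that event $\Pi_t(\phi\ge0.37)\le0.01$ for all $t$, so beliefs do not converge to the point mass on $1/2$. $\square$
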